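# When Can Signal Region Detection Outperform Scanning? A Complete Class Theorem for Gaussian Association Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal regions in whole-genome association studies are usually found by scanning: each window is tested with its own data against a critical value fixed in advance. Recent algorithms let the decision on one window depend on the rest of the genome. We study when this can raise the power that is guaranteed for a window, whatever the effects elsewhere. The model is Gaussian with known correlation, and the error rate and power of a procedure must hold when effects are perturbed by $h$ standard errors. For $p$ variants, windows of length at most $L$ and $h\to0$, the answer changes at $L\log(1/h)\asymp\log p$.

If $L\log(1/h)=o(\log p)$, then under every correlation matrix, every procedure can be converted into a randomized scan that uses $1+o(1)$ times as many individuals. The scan tolerates smaller perturbations, its family-wise error rate is larger by at most $o(1)$, and it has at least the same guaranteed power against every effect pattern in all but $p^{o(1)}$ windows. The underlying bound is nonasymptotic and free of $p$. It also covers much longer windows when the long-range correlation has low rank within each window. If $L\log(1/h)\ge 8\log p$, we construct a correlation matrix, a family of windows and a re-search algorithm that no scan can match with any fixed multiple of the sample size.

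## 1 Introduction

A whole-genome association study must say where the associated variants lie while protecting against millions of possible false claims. Effects within a region can be sparse or dense and can have either sign, and the statistics are correlated through linkage disequilibrium (LD). The standard approach is to scan candidate windows. Scans attain detection boundaries for particular signal shapes under independent noise (Arias-Castro et al. 2005, Jeng et al. 2010). Li et al. (2022) developed a quadratic scan for mixed effects under short-range LD.

Zhang, Wang and Yao (2023) proposed to leave this framework. Their binary and re-search (BiRS) algorithm splits significant segments, recomputes the critical value on the surviving ones, and searches again after removing its discoveries. Wang et al. (2025) extended it to regression models. Both papers report higher power than existing scans. These comparisons change the test statistic and the search together, so they leave open whether a search can achieve something that *no* scan achieves.

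The optimality theory of multiple testing does not settle this question.

- Spjøtvoll (1972) treats the expected number of false rejections, which is additive over hypotheses.
- For the family-wise error rate (FWER), Lehmann et al. (2005) restrict attention to monotone rules. Meinshausen et al. (2011) compare single-step thresholds for given tests under block independence.
- The support recovery boundary of Gao and Stoev (2020) for dependent noise concerns thresholding rules.
- Rosset et al. (2022) optimize over all rules for exchangeable hypotheses and a specified power criterion. Recent work in related directions includes Dubey and Huo (2026a,b) and Li and Dong (2026).
- In compound estimation with independent observations, coordinatewise rules are asymptotically efficient (Greenshtein and Ritov 2009), but the loss is again additive.

We know of no earlier comparison of all region detection procedures, against all effect patterns at once, under general correlation.

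In this paper we make this comparison for Gaussian statistics with known correlation. The criterion is guaranteed power, the smallest probability of reporting a window over all effects outside it. Error rate and power are both evaluated with a small tolerance $h$ on the effects. There are three main results.

First, we convert an arbitrary procedure into a scan. With slightly more data and a smaller tolerance, this one scan nearly preserves the FWER and matches the guaranteed power against every effect pattern, outside an exceptional set of windows. The size of that set is bounded independently of the number $p$ of variants.

Second, the exceptional set has size $p^{o(1)}$ under every LD matrix when the window length $L$ satisfies $L\log(2/h)=o(\log p)$. The same holds for $L=p^{o(1)}$ and $h=p^{-o(1)}$ under short-range LD, and under Markov or factor models of bounded order.

Third, the restriction is necessary in order of magnitude. When $h\to0$ and $L\log(1/h)\ge8\log p$, a re-search algorithm beats all scans under a suitable LD matrix. For sufficiently small $h$, its advantage in sample size can be any factor $o(\sqrt{\log p})$.

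The conversion averages out the other variants, as in the Hunt–Stein theorem (Lehmann and Romano 2005). The difficulty is that a diffuse prior makes very few windows null, so error control under that prior seems to say little. We show that these few windows are enough. The proof combines the soft covering idea of Wyner (1975) with hypercontractivity, used in the spirit of Friedgut (1998).

Section 2 describes the two constructions and states their guarantees. Section 3 applies them to LD models, and Section 4 discusses limitations. The main proofs are in the Supplementary Material.

## 2 Proposed Methods: Averaged Scan and Anchored Re-Search

### 2.1 Review of the Gaussian model

We observe standardized association statistics
$$Z\sim\mathcal N(\mu,\Sigma/r),\qquad \mu\in\mathbb R^p .$$
Here $\Sigma$ is a known, possibly singular, correlation matrix. The number $r$ is the sample size relative to a reference study, and equals one unless stated otherwise. The standardized difference of two Gaussian sample means has this form.

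Let $\mathcal W$ be a family of intervals in $\{1,\dots,p\}$, called windows, of length at most $L$. A *procedure* $R$ returns a subset of $\mathcal W$ and may be randomized. For $h\ge0$, $I\in\mathcal W$ and an effect pattern $\nu\in\mathbb R^I$, define
$$\mathrm{FWER}_h(R)=\sup_{\mu}\mathbb P_\mu\big(\|\mu_I\|_\infty\le h\text{ for some }I\in R\big),$$
$$\beta_h(I,\nu;R)=\inf\big\{\mathbb P_\mu(I\in R):\|\mu_I-\nu\|_\infty\le h\big\}.$$
Thus $\mathrm{FWER}_0$ is the usual strong FWER, and $\beta_h$ is the *guaranteed power*. Adding every window that contains a reported window does not change the FWER. The event $I\in R$ can therefore be read as localizing a signal to within $I$.

A procedure $S$ is a *scan* if the decision on each $I$ depends only on $Z_I$ and on a common random number $U$ that is independent of the data. Any local statistic is allowed, including burden, quadratic and maximum statistics. Critical values may depend on $\Sigma$.

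### 2.2 Averaged scan

We separate the LD into short-range and long-range parts.

**Assumption 1.** For integers $M\ge0$ and $1\le k\le L$, we have $\Sigma=\Sigma^0+\Sigma^1$ with both terms positive semidefinite, $\Sigma^0_{jl}=0$ for $|j-l|>M$, and $\operatorname{rank}(\Sigma^1_{II})\le k$ for all $I\in\mathcal W$.

Every $\Sigma$ satisfies this with $\Sigma^0=0$, $M=0$ and $k=L$. Neither the total rank of $\Sigma^1$ nor its correlations between windows are restricted.

Write $\Sigma^1=VV^\top$. Let $V_I$ contain the rows indexed by $I$, let $H_I$ be their span, and let $P_I$ be the projection onto $H_I$. Extend $x\in\mathbb R^I$ to the genome by
$$(T_Ix)_I=x,\qquad (T_Ix)_{I^c}=\Sigma^0_{I^cI}(\Sigma^0_{II})^+x,$$
where $+$ denotes the pseudoinverse. Call $I$ and $J$ neighbors, written $I\sim J$, if $|i-j|\le M$ for some $i\in I$ and $j\in J$. Each window has at most $D=2L(L+M)$ neighbors, including itself. The vector $T_Jx$ vanishes on $I$ unless $I\sim J$.

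For $\eta,h\in(0,1]$, set
$$s=\frac1{1+\eta},\qquad \tau=\frac{s}{\sqrt{1-s}},\qquad B=\frac5\eta,\qquad \sigma=\frac{h}{3\sqrt{2\log(2L/k)}} .$$
Let $f_I$ be the density on $H_I$ of $\mathcal N(0,B^2P_I)$. Let $\psi_I$ be the density of $u\sim\mathcal N(0,\sigma^2P_I)$ conditioned on $\|V_Iu\|_\infty\le h/3$. If $H_I=\{0\}$, both densities equal one.

We now simulate the rest of the genome. Take independent variables $g_0\sim\mathcal N(0,\mathrm{Id})$, $\xi\sim\mathcal N(0,\Sigma^0)$ and, for each window $J$,
$$\chi_J\sim\mathrm{Bernoulli}\big(1/(2D)\big),\qquad a_J\sim f_J,\qquad b_J\sim\mathrm{Unif}[-h/3,h/3]^J .$$
Put $O_J=\chi_JT_J(V_Ja_J+b_J)$ and
$$\Xi_I=(\tau+\sqrt{1-s})Vg_0-\tau T_IV_Ig_0+\sum_{J\not\sim I}O_J+(\xi-T_I\xi_I).$$
The local statistic $Q_I$ is defined by
$$q_I(x)=\mathbb P\{I\in R(\Xi_I+T_Ix)\},\qquad Q_I(y)=\mathbb E\,q_I(y+e_I+V_Iu+b). \tag{1}$$
Here $u\sim\psi_I$, $b\sim\mathrm{Unif}[-h/3,h/3]^I$ and $e\sim\mathcal N(0,s(1-s)\Sigma^1+(1-s^2)\Sigma^0)$ are independent. In words, $Q_I$ is the probability that $R$ reports $I$ when a perturbed copy of the window is placed in a simulated genome.

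**Algorithm 1: Averaged scan**

1. **Input:** a procedure $R$, parameters $\eta,\zeta,h\in(0,1]$, and data $Y\sim\mathcal N(\mu,s^2\Sigma)$.
2. Form the functions $Q_I$ in (1).
3. Apply Lemma S1 to the variables $Q_I(Y_I)$ under $\mu=0$, with the parameters in (S6). This gives a deterministic set $\mathcal E\subset\mathcal W$.
4. Draw one $U\sim\mathrm{Unif}[0,1]$ and **return** $S=\{I\notin\mathcal E:Q_I(Y_I)>U\}$.

### 2.3 Re-search with anchors

The second construction uses information that a scan cannot see. Suppose that there are $n$ disjoint windows $I_1,\dots,I_n$ of length $L$, and that $\Sigma=VV^\top$ where $V$ has full column rank $d$. Write $V_i=V_{I_i}$ and
$$\hat\theta=V^+Z,\qquad z=Z-V\hat\theta,\qquad \theta^*=V^+\mu .$$
Then $z$ is free of noise, $\mu=z+V\theta^*$, and $\hat\theta\sim\mathcal N(\theta^*,\mathrm{Id}_d)$. Window $i$ can be null only if $\theta^*$ lies in
$$F_i=\{\theta:\|z_{I_i}+V_i\theta\|\le h\sqrt L\}.$$

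When many of these sets meet at a point, one chi-square test of that point protects all the corresponding windows, as in closed testing (Marcus et al. 1976). We call such a point an *anchor*. To retain power, we give each window at most one anchor. Given $\Delta>0$, window $i$ is *exposed at* $\theta$ if $\theta\in F_i$ and the window has no anchor within distance $\Delta$ of $\theta$.

**Algorithm 2: Anchored re-search**

1. **Input:** $Z$, $V$, $h$ and parameters $\delta,\Delta>0$.
2. Draw $g'\sim\mathcal N(0,\mathrm{Id}_d)$ and set $\theta^\pm=\hat\theta\pm g'$. Let $\mathbb B$ be the ball of radius $2\sqrt d$ about $\theta^+$. Make all windows active, without anchors.
3. **While** some $\theta\in\mathbb B$ has at least $8d$ exposed active windows, choose such a point and treat each of these windows as follows.
   - If it has no anchor, give it the anchor $\theta$.
   - Otherwise erase its anchor and *defer* it, making it inactive.
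4. Finalize the windows that are still active. If any windows were deferred, make them the active set and repeat Step 3.
5. **Return** each $I_i$ for which the first coordinate of $z_{I_i}+V_i\theta^-$ exceeds $\delta/2$, and whose anchor, if it has one, is farther than $\sqrt{2d}+2\Delta$ from $\theta^-$.

Step 2 is the usual Gaussian splitting device (Rasines and Young 2023). The admissible points in Step 3 form a semialgebraic set, so the choice can be made measurably.

### 2.4 Theoretical guarantees

Throughout, $C$ denotes a universal constant.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\eta,\zeta,h\in(0,1]$ and $h'=\zeta h/(6L)$. For every procedure $R$, Algorithm 1 gives a scan $S$ with sample size $(1+\eta)^2$ such that*
$$\mathrm{FWER}_{h'}(S)\le \mathrm{FWER}_h(R)+\zeta, \tag{2}$$
$$\beta_{h'}(I,\nu;S)\ge\beta_h(I,\nu;R)\quad\text{for all } I\in\mathcal W\setminus\mathcal E\text{ and all }\nu\in\mathbb R^I, \tag{3}$$
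*and*
$$|\mathcal E|\le\exp\left[\frac C\eta\left\{k\log\frac{\log(4L/k)}{\eta h}+\log\frac{2(L+M)}{\zeta}\right\}\right]. \tag{4}$$

The bound (4) involves neither $p$ nor the eigenvalues of $\Sigma$. No monotonicity or symmetry is required of $R$. If $\mathrm{FWER}_h(R)\le\alpha$, multiplying every $Q_I$ by $\alpha/(\alpha+\zeta)$ restores the level $\alpha$ and costs at most $\zeta/\alpha$ in power.

**Theorem 2.** *Let $p\to\infty$, and let $L$, $K$ and $h$ depend on $p$ with*
$$1\le L\le\log p,\qquad 1\le K=o(\sqrt{\log p}),\qquad 0\le h\le10^{-9}K^{-2}p^{-7/L}.$$
*Let $\mathcal W$ consist of $n=\lfloor p/L\rfloor$ disjoint windows of length $L$. There are a correlation matrix $\Sigma$ and a pattern $\nu\in\mathbb R^L$ with the following properties.*

*(a) Algorithm 2, with suitable $\delta$ and $\Delta$, gives a procedure $R$ such that*
$$\mathrm{FWER}_h(R)\to0,\qquad \min_{I\in\mathcal W}\beta_h(I,\nu;R)\to1 .$$

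*(b) Uniformly over all scans $S$ with sample size $K$,*
$$\frac1n\sum_{I\in\mathcal W}\beta_0(I,\nu;S)\le\mathrm{FWER}_0(S)+o(1).$$

Thus a scan with $K$ times as many individuals has only trivial average power, even though no tolerance is required of it.

Theorem 2 also shows that the term $k\log(1/h)$ in (4) has the correct order. Take $K=4$ and the largest permitted $h$, so that $L\log(1/h)\asymp\log p$. Any scan satisfying (2) and (3) with $\eta=1$ and $\zeta=1/2$ then needs $|\mathcal E|\ge(1/2-o(1))n$.

## 3 Application to Linkage Disequilibrium Models

We say that scans are *asymptotically complete* if there are $\eta,\zeta\to0$ such that every procedure admits a scan with sample size $(1+\eta)^2$ satisfying (2) and (3), with $|\mathcal E|\le p^{o(1)}$.

**Corollary 1.** *Under Assumption 1, with $h\in(0,1]$, scans are asymptotically complete whenever*
$$k\log\frac{\log(4L/k)}h+\log\{2(L+M)\}=o(\log p).$$

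*Proof.* Write the left side as $t\log p$, where $t\to0$, and take $\eta=\zeta=\sqrt t$. Since $\log\log4>0$, we have $k=O(t\log p)$. The exponent in (4) is therefore $O\{\sqrt t\log(1/t)\log p\}$. ∎

### 3.1 Arbitrary LD

**Corollary 2.** *Let $p\to\infty$ and $0<h\to0$.*

*(a) If $L\log(1/h)=o(\log p)$, scans are asymptotically complete for all correlation matrices and all families of windows of length at most $L$.*

*(b) If $L\log(1/h)\ge8\log p$, the conclusions of Theorem 2 hold for some $K\to\infty$ and some family of $p^{1-o(1)}$ windows of length at most $L$.*

*Proof.* For (a), use Corollary 1 with $M=0$ and $k=L$. For (b), use windows of length $L'=\min(L,\lfloor\log p\rfloor)$. If $L'=L$, then $hp^{7/L'}\le h^{1/8}$. Otherwise $p^{7/L'}$ is bounded. In both cases $hp^{7/L'}\to0$, so Theorem 2 applies with $K$ growing sufficiently slowly. ∎

### 3.2 Markov and factor models

When $k$ is bounded, Corollary 1 allows $L+M=p^{o(1)}$ and $h=p^{-o(1)}$. This covers banded LD together with a bounded number of genome-wide factors of any strength.

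It also covers Gaussian Markov chains of bounded order $m$. Divide the genome into segments of length $L+m$, and condition on the last $m$ variants of each segment. The residuals in different segments are independent, and their covariance serves as $\Sigma^0$ with $M=L$. The conditional mean of any window involves at most three conditioning groups, so $k\le3m$. The banded and autoregressive structures simulated by Zhang, Wang and Yao (2023) are of these two types.

### 3.3 Short-range LD

Without long-range LD, neither tolerance nor strong error control is needed of the competing procedure.

**Proposition 1.** *Suppose that $\Sigma_{jl}=0$ for $|j-l|>M$ and that $\mathbb P_0(R\ne\emptyset)\le\alpha$. For $\eta,\zeta\in(0,1]$, there are a scan $S$ with sample size $(1+\eta)^2$ and a set $\mathcal E$ of at most $\{2(L+M)/\zeta\}^{C/\eta}$ windows such that $\mathrm{FWER}_0(S)\le\alpha+\zeta$ and*
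$$\mathbb P_{\Sigma v}(I\in S)\ge\mathbb P_{\Sigma v}(R\neq\emptyset)$$
*for every $I\notin\mathcal E$ and every vector $v$ supported in $I$.*

The mean $\Sigma v$ describes one causal region together with the marginal associations that it induces. The proposition applies to BiRS, which starts with a global test, and to any procedure that controls the false discovery rate. With slightly more data, a scan localizes an isolated, nonexceptional region at least as often as such a procedure reports anything at all.

## 4 Discussion

For Gaussian statistics and vanishing tolerance, we have determined up to order when a search can improve on the guaranteed power of scanning under some LD matrix. Below the boundary, maximizing this power reduces asymptotically to choosing and calibrating local statistics. Above it, null windows can be recognized through their mutual consistency, and a re-search can use this information.

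The results have several limitations. Guaranteed power is a worst case over the other effects, so dynamic critical values can still help in particular configurations, such as those with many strong signals. Neither of our algorithms is claimed to be fast, and the computational advantages of binary splitting are unaffected. The constants are too large to give numerical guidance at current study sizes. The matrix in Theorem 2 has rank $O(\log p)$ and is not meant as a model of human LD.

It remains open to find the exact efficiency of scans when $L\log(1/h)/\log p$ tends to a small positive constant. An extension to very rare variants, for which the Gaussian approximation fails, is also open.

## Supplementary Material

### S1 Auxiliary lemmas

We use three published inequalities.

- **Šidák (1967).** For a centered Gaussian vector $G$, $\mathbb P(|G_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|G_j|\le t_j)$.
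- **Nelson (1973).** Let $G,G'$ be jointly Gaussian standard vectors whose coordinate pairs are independent, with correlations in $[0,\sqrt s]$. For $q\ge1$, $\|\mathbb E\{F(G)\mid G'\}\|_q\le\|F(G)\|_{1+s(q-1)}$.
- **Dasgupta and Gupta (2003, Lemma 2.2).** If $V$ consists of $L<d$ rows of a Haar orthogonal $d\times d$ matrix, then $\mathbb P(\|Vx\|\le y\sqrt{L/d}\,\|x\|)\le(\sqrt e\,y)^L$ for $x\ne0$ and $y>0$.

The first lemma bounds a maximum by a weighted average in which no window has large expected weight. Its proof uses entropic regularization, as in optimal transport (Cuturi 2013). An empty maximum is zero.

**Lemma S1.** *Let $(Q_I)_{I\in\mathcal W}$ be random variables in $[0,1]$, and let $\rho,\epsilon\in(0,1]$. There are a deterministic set $\mathcal E$ with $|\mathcal E|\le2/(\rho\epsilon)$ and nonnegative functions $w_I$ of $(Q_J)_J$ such that*
$$\sum_Iw_I\le1,\qquad \mathbb Ew_I\le\rho,\qquad \max_{I\notin\mathcal E}Q_I\le\sum_Iw_IQ_I+2\epsilon .$$

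*Proof.* Put $t=\epsilon/\log(1+|\mathcal W|)$ and
$$F(\lambda)=t\log\Big(1+\sum_Ie^{(Q_I-\lambda_I)/t}\Big).$$
The function $\mathbb EF(\lambda)+\rho\sum_I\lambda_I$ is smooth and coercive on $[0,\infty)^{\mathcal W}$. Fix a minimizer $\lambda$ and let $w_I=-\partial F/\partial\lambda_I$ there. Then $\sum_Iw_I\le1$, and optimality gives $\rho-\mathbb Ew_I\ge0$.

Since $F\ge0$ and $F(0)\le2$, we have $\rho\sum_I\lambda_I\le2$. Hence $\mathcal E=\{I:\lambda_I>\epsilon\}$ has the required size.

Finally, $F(\lambda)$ equals $\sum_Jw_J(Q_J-\lambda_J)$ plus $t$ times the entropy of the probability vector formed by the $w_J$ and $1-\sum_Jw_J$. Therefore $Q_I-\lambda_I\le F(\lambda)\le\sum_Jw_JQ_J+\epsilon$ for every $I$. ∎

**Lemma S2.** *For $x\in H_I$,*
$$\int_{H_I}\frac{\psi_I(u)^2}{f_I(u-x)}\,du\le(e^2B/\sigma)^k\exp(\|x\|^2/B^2).$$

*Proof.* The rows of $V$ have norm at most one. By Šidák's inequality and the bound $\mathbb P(|\mathcal N(0,1)|>t)\le e^{-t^2/2}$, the event defining $\psi_I$ has probability at least $(1-k/(2L))^L\ge e^{-k}$. Thus $\psi_I$ is at most $e^k$ times the unconditioned density.

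Write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density. In one dimension, since $\sigma\le B$,
$$\int\frac{\phi_\sigma(u)^2}{\phi_B(u-x)}du=\frac{B^2}{\sigma\sqrt{2B^2-\sigma^2}}\exp\Big(\frac{x^2}{2B^2-\sigma^2}\Big)\le\frac B\sigma e^{x^2/B^2}.$$
Multiply over the at most $k$ coordinates of $H_I$. ∎

### S2 Proofs of Theorem 1 and Proposition 1

**Step 1: A prior for the effects.** Add an independent $g_1\sim\mathcal N(0,\mathrm{Id})$ to the variables $g_0,\xi,\chi_J,a_J,b_J$ of Section 2.2. Define
$$\omega=\tau g_0-\sqrt s\,g_1,\qquad \omega'=\sqrt{1-s}\,g_0+\sqrt s\,g_1,\qquad X=\sqrt s\,Vg_1+\xi .$$
Since $\tau\sqrt{1-s}=s$, the vectors $\omega\sim\mathcal N(0,\eta^{-1}\mathrm{Id})$ and $\omega'\sim\mathcal N(0,\mathrm{Id})$ are independent. Set
$$\mu^*=V\omega+\sum_JO_J,\qquad Z^*=\mu^*+V\omega'+\xi .$$
Given $\mu^*$, the vector $Z^*$ has law $\mathcal N(\mu^*,\Sigma)$. Hence the event
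$$\mathcal F=\{\|\mu^*_I\|_\infty\le h\text{ for some }I\in R(Z^*)\}$$
has probability at most $\mathrm{FWER}_h(R)$.

Direct substitution shows that, for every $x\in\mathbb R^I$,
$$\Xi_I+T_I(x+X_I)=\mu^{I,x}+V\omega'+\xi, \tag{S1}$$
where
$$\mu^{I,x}=V\omega+T_I(x-V_I\omega)+\sum_{J\not\sim I}O_J .$$
The regression residual $\xi-T_I\xi_I$ is independent of $\xi_I$. Consequently,
$$\Xi_I\text{ is independent of }\big(g_1,\xi_I,a_I,b_I,(\chi_J)_{J\sim I}\big). \tag{S2}$$

**Step 2: Power.** The vector $\mu^{I,x}$ equals $x$ on $I$ and is independent of $V\omega'+\xi\sim\mathcal N(0,\Sigma)$. By (S1) and (S2),
$$\mathbb E\,q_I(x+X_I)\ge\beta_0(I,x;R).$$
If the scan observes $Y\sim\mathcal N(\mu,s^2\Sigma)$, then $Y+e$ has the law of $\mu+X$. For $I\notin\mathcal E$ this gives
$$\mathbb P_\mu(I\in S)=\mathbb E\,q_I(\mu_I+V_Iu+b+X_I).$$
When $\|\mu_I-\nu\|_\infty\le h'$, the vector $\mu_I+V_Iu+b$ is within $h'+2h/3\le h$ of $\nu$ in the maximum norm. This proves (3).

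**Step 3: Representing the error of the scan under the prior.** We couple the null data of the scan to the variables above. Take independent $g,g'\sim\mathcal N(0,\mathrm{Id})$ and $\tilde\xi,\xi'\sim\mathcal N(0,\Sigma^0)$, and realize
$$g_1=\sqrt s\,g+\sqrt{1-s}\,g',\qquad \xi=s\tilde\xi+\sqrt{1-s^2}\,\xi',\qquad Y^0=s(Vg+\tilde\xi).$$
Then $Y^0\sim\mathcal N(0,s^2\Sigma)$. The difference $X-Y^0$ is independent of $Y^0$ and has the law of $e$.

Apply Lemma S1 to the variables $Q_I(Y^0_I)$, and put $\kappa_I=\mathbb E(w_I\mid g_1,\xi_I)$. Since $w_I$ is a function of $Y^0$ and $X_I$ is a function of $(g_1,\xi_I)$,
$$\mathbb E\{w_IQ_I(Y^0_I)\}=\mathbb E\{\kappa_I\,q_I(X_I+V_Iu+b)\}. \tag{S3}$$

Let $\mathcal A_I$ be the event that $\chi_I=1$ and $\chi_J=0$ for every other neighbor $J$ of $I$. Its probability is at least $1/(4D)$. Define
$$G_I=\kappa_I\,\frac{1_{\mathcal A_I}}{\mathbb P(\mathcal A_I)}\,\frac{\psi_I(P_I\omega+a_I)}{f_I(a_I)},\qquad W=\sum_IG_I .$$
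On $\mathcal A_I$ we have $\mu^*_I=V_I(P_I\omega+a_I)+b_I$ and $\mu^*=\mu^{I,\mu^*_I}$. By (S1), on this event
$$Z^*=\Xi_I+T_I\{V_I(P_I\omega+a_I)+b_I+X_I\}.$$
Integrate first over $a_I$ and $(\chi_J)_{J\sim I}$, substituting $u=P_I\omega+a_I$. Then use (S2) and (S3) to obtain
$$\begin{aligned}\mathbb E\big[G_I1\{I\in R(Z^*)\}\big]&=\mathbb E\Big[\kappa_I\int\psi_I(u)\,1\{I\in R(\Xi_I+T_I(V_Iu+b_I+X_I))\}\,du\Big]\\&=\mathbb E\{w_IQ_I(Y^0_I)\}.\end{aligned}$$

If $G_I>0$, then $\|\mu^*_I\|_\infty\le2h/3$. Hence
$$\sum_IG_I1\{I\in R(Z^*)\}\le W1_{\mathcal F}\le1_{\mathcal F}+(W-1)_+ .$$
Together with Lemma S1, this yields
$$\mathbb E\max_{I\notin\mathcal E}Q_I(Y^0_I)\le\mathrm{FWER}_h(R)+\mathbb E(W-1)_++2\epsilon. \tag{S4}$$

**Step 4: Concentration of $W$.** Condition on $(g_0,g_1)$. The conditional mean of $G_I$ is $\mathbb E(w_I\mid g_1)$, so that of $W$ is at most one.

Conditionally, $G_I$ depends only on $\xi_I$, $a_I$ and $(\chi_J)_{J\sim I}$. Two terms are therefore independent unless their windows have a common neighbor. Each window shares a neighbor with at most $D^2$ windows. Bounding the conditional variance gives
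$$\{\mathbb E(W-1)_+\}^2\le D^2\sum_I\mathbb EG_I^2 .$$
By Lemma S2,
$$\mathbb EG_I^2\le4D(e^2B/\sigma)^k\,\mathbb E\big\{\kappa_I^2\exp(\|P_I\omega\|^2/B^2)\big\}.$$

Let $q=2+\eta/2$. The exponent conjugate to $q/2$ is $q^*=1+4/\eta\le5/\eta$, and
$$\mathbb E\exp(q^*\|P_I\omega\|^2/B^2)\le\Big(1-\frac{10}{\eta^2B^2}\Big)^{-k/2}\le2^k .$$
The correlations in the coupling of Step 3 are $\sqrt s$ and $s$. Jensen's inequality, Nelson's inequality and $0\le w_I\le1$ give
$$\|\kappa_I\|_q^2\le\|w_I\|_{1+s(q-1)}^2\le(\mathbb Ew_I)^{1+\eta/(4+3\eta)}\le\rho^{\eta/7}\,\mathbb Ew_I .$$
Apply Hölder's inequality and sum over $I$, using $\sum_I\mathbb Ew_I\le1$:
$$\{\mathbb E(W-1)_+\}^2\le4D^3(2e^2B/\sigma)^k\rho^{\eta/7}. \tag{S5}$$

**Step 5: Conclusion.** Choose
$$\epsilon=\frac\zeta4,\qquad \rho=\left\{\frac{\epsilon^2}{4D^3(2e^2B/\sigma)^k}\right\}^{7/\eta}. \tag{S6}$$
Substituting the values of $B$, $\sigma$ and $D$ in $|\mathcal E|\le2/(\rho\epsilon)$ gives (4). By (S4) and (S5),
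$$\mathbb E\max_{I\notin\mathcal E}Q_I(Y_I^0)\le\mathrm{FWER}_h(R)+3\zeta/4 .$$

Shifting the uniform law of $b$ by a vector of maximum norm at most $h'$ changes it by at most $3Lh'/(2h)=\zeta/4$ in total variation. Thus $Q_I(\mu_I+Y^0_I)\le Q_I(Y^0_I)+\zeta/4$ whenever $\|\mu_I\|_\infty\le h'$. All windows share the same $U$, so the error probability of $S$ at $\mu$ is
$$\mathbb E\max\{Q_I(\mu_I+Y^0_I):I\notin\mathcal E,\ \|\mu_I\|_\infty\le h'\}\le\mathrm{FWER}_h(R)+\zeta .$$
This proves (2) and Theorem 1. ∎

**Proof of Proposition 1.** Replace $R$ by the procedure that reports every window whenever $R\ne\emptyset$. Repeat the proof with $\Sigma^0=\Sigma$, $V=0$, $h=h'=0$ and $u=b=a_J=b_J=0$.

Now $\mu^*=0$, so $\mathbb P(\mathcal F)\le\alpha$. The density ratio in $G_I$ equals one, and the factor $(2e^2B/\sigma)^k$ disappears from (S5) and (S6).

Also $\mu^{I,x}=T_Ix$. For $v$ supported in $I$ we have $T_I(\Sigma v)_I=\Sigma v$, because $\Sigma_{I^cI}\Sigma_{II}^+\Sigma_{II}=\Sigma_{I^cI}$. The power statement therefore follows from (S1) as in Step 2. ∎

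### S3 Proof of Theorem 2

It suffices to treat $h=10^{-9}K^{-2}p^{-7/L}$, since the guarantees in (a) imply those for every smaller tolerance. Set
$$d=2\lceil\log p\rceil,\qquad \delta=\sqrt{\frac d{4K}},\qquad \Delta=\frac{\sqrt d}{150K},\qquad \nu=(\delta,0,\dots,0).$$
Then $L\le d/2$, $\log n\sim d/2$, $\Delta\to\infty$ and $\delta^2/\sqrt d\to\infty$. Moreover $2h\sqrt L\le\min(\Delta,\delta)/2$.

Let $\Gamma_1,\dots,\Gamma_n$ be independent Haar orthogonal $d\times d$ matrices, and let $V_i$ be the first $L$ rows of $\Gamma_i$. Stack them to form $V$, using arbitrary unit rows for any leftover variants. Then $\Sigma=VV^\top$ is a correlation matrix, and $V$ has rank $d$ almost surely for large $p$.

**Lemma S3.** *With probability tending to one, the following holds for every $1\le m\le n$ and every $m$ points in any ball of radius $2\sqrt d$. Fewer than $2dm$ indices $i$ admit two of these points $\theta,\theta'$ with*
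$$\|\theta-\theta'\|>\Delta,\qquad \|V_i(\theta-\theta')\|\le2h\sqrt L .$$

*Proof.* Only differences matter, so center the ball at zero. Take an $h\sqrt L$-net of size at most $(5\sqrt{d/L}/h)^d$. Rounding such a pair to the net gives a difference $x$ with $\|x\|\ge\Delta/2$ and $\|V_ix\|\le4h\sqrt L$.

For fixed $x$, the projection inequality with $y=1200Kh$ bounds the probability of the latter event by $(2000Kh)^L$. For $m$ fixed net points, each index therefore qualifies with probability at most $m^2(2000Kh)^L$, independently over $i$. The probability of failure for a given $m$ is at most
$$\big(5\sqrt{d/L}/h\big)^{dm}\big\{p^3(2000Kh)^L\big\}^{2dm}.$$
The quantity in braces is at most one, so we may lower its exponent to $2dm/L$. Using $\sqrt{d/L}\le e^{d/(2L)}\le e\,p^{1/L}$, we obtain the bound
$$\big(2\cdot10^7e\,p^{7/L}K^2h\big)^{dm}\le2^{-dm}.$$
Sum over $m$. ∎

Let $\gamma$ denote standard Gaussian measure on $\mathbb R^d$.

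**Lemma S4.** *There is a sequence $\epsilon_p\to0$ such that, with probability tending to one, all Borel sets $A_1,\dots,A_n\subset\mathbb R^L$ satisfy*
$$\frac1n\sum_i\mathbb P\{\mathcal N(\sqrt K\nu,\mathrm{Id}_L)\in A_i\}\le\gamma\Big(\bigcup_i\{x:V_ix\in A_i\}\Big)+\epsilon_p .$$

*Proof.* We plant the signal in $L$ coordinates and shrink the others so that the total length reveals nothing. Write $x=(x',x'')\in\mathbb R^L\times\mathbb R^m$, where now $m=d-L$. Draw $x'\sim\mathcal N(\sqrt K\nu,\mathrm{Id}_L)$ and an independent $\varrho\sim\chi^2_d$. If $\varrho>\|x'\|^2$, draw $x''$ uniformly on the sphere of squared radius $\varrho-\|x'\|^2$. Otherwise discard the draw.

Since $K\delta^2=d/4$, we have
$$\varrho-\|x'\|^2=m(1-y)+o_P(d),\qquad y=\frac d{4m}\in[1/4,1/2].$$
The resulting measure therefore has mass $1-o(1)$. Writing $c_j$ for the $\chi^2_j$ density, its density with respect to $\gamma$ is
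$$\ell(x)=\exp\Big(\frac{\sqrt d}2x_1-\frac d8\Big)\frac{c_d(\|x\|^2)}{c_m(\|x''\|^2)} .$$

Under this measure, the exponent is $my/2+o_P(d)$. We have $c_d\le1$, and Stirling's formula gives
$$-\log c_m(\|x''\|^2)=\tfrac m2\{-y-\log(1-y)\}+o_P(d).$$
Hence
$$\log\ell\le-\tfrac m2\log(1-y)+o_P(d)\le d/4+o_P(d).$$
Since $\log n\sim d/2$, the truncation $\bar\ell=\ell\,1\{\ell\le n^{3/4}\}$ satisfies $\int\bar\ell\,d\gamma\to1$.

The law of $\|x\|^2$ under the planted measure is bounded above by the $\chi_d^2$ law. Thus $\bar\ell$ has average at most one on almost every sphere about the origin. For almost every $x$, the random variable
$$H(x)=\frac1n\sum_i\bar\ell(\Gamma_ix)$$
therefore has mean at most one and variance at most $n^{-1/4}$. It follows that $\mathbb E\int(H-1)_+d\gamma\le n^{-1/8}$. By Markov's inequality, $\int(H-1)_+d\gamma\le n^{-1/16}$ with probability tending to one.

On this event, the union $A$ in the statement satisfies
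$$\gamma(A)+n^{-1/16}\ge\int_AH\,d\gamma\ge\frac1n\sum_i\int1\{x'\in A_i\}\,\bar\ell(x)\,d\gamma(x).$$
Each integral on the right is at least $\mathbb P\{\mathcal N(\sqrt K\nu,\mathrm{Id}_L)\in A_i\}-(1-\int\bar\ell\,d\gamma)$. This proves the lemma. ∎

Fix a matrix $V$ for which both lemmas hold.

**Proof of (b).** For a scan with sample size $K$, the rescaled data of window $i$ have law $\mathcal N(\sqrt K\mu_{I_i},\mathrm{Id}_L)$. Under $\mu=0$, they are jointly distributed as $(V_ix)_i$ with $x\sim\gamma$. Apply Lemma S4 to the rejection sets conditional on $U$, and average over $U$.

**Proof of (a).** We first bound the number of exposed windows. Consider a round of Step 3 that starts with $n'$ active windows and chooses $m\ge1$ points. Each choice treats at least $8d$ windows, and each window is treated at most twice in the round. Hence $m\le n'/(4d)$.

For a deferred window $i$, the set $F_i$ contains two chosen points more than $\Delta$ apart. By Lemma S3, fewer than $2dm\le n'/2$ windows are deferred. There are therefore at most $1+\log_2n$ rounds. At each point of $\mathbb B$, fewer than $8d$ of the windows finalized in any one round are exposed. At termination, every point of $\mathbb B$ thus has $O(d^2)$ exposed windows.

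The vectors $\theta^+$ and $\theta^-$ are independent, each with law $\mathcal N(\theta^*,2\,\mathrm{Id}_d)$. In particular $\mathbb P(\theta^*\in\mathbb B)\to1$. Condition on $\theta^+$, which fixes all anchors. By the Gaussian Poincaré inequality, $\|\theta^--\theta\|$ has variance at most two. Consequently, with a remainder bounded in probability uniformly over fixed $\theta$ and $\mu$,
$$\|\theta^--\theta\|=\sqrt{2d+\|\theta^*-\theta\|^2}+O_P(1). \tag{S7}$$

*Error rate.* Every window with $\|\mu_{I_i}\|_\infty\le h$ has $\theta^*\in F_i$. Since $\Delta\to\infty$, (S7) gives $\|\theta^--\theta^*\|\le\sqrt{2d}+\Delta$ with probability tending to one. On this event, no window with an anchor within $\Delta$ of $\theta^*$ is reported.

The remaining null windows are exposed at $\theta^*$, and there are $O(d^2)$ of them when $\theta^*\in\mathbb B$. Each passes the first condition of Step 5 with probability at most $\exp\{-(\delta/2-h)^2/4\}$. Since $\delta^2/\sqrt d\to\infty$, the union bound tends to zero uniformly in $\mu$.

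*Power.* Suppose that $\|\mu_{I_i}-\nu\|_\infty\le h$. The first condition of Step 5 holds with probability tending to one. If the window has an anchor $\theta$, then $\theta\in F_i$, and so
$$\|\theta^*-\theta\|\ge\|V_i(\theta^*-\theta)\|\ge\delta-2h\sqrt L\ge\delta/2 .$$
Our parameters satisfy $\sqrt{2d+\delta^2/4}\ge\sqrt{2d}+3\Delta$. By (S7), the second condition also holds with probability tending to one, uniformly in $i$ and $\mu$. ∎
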